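\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}

\newcommand{\esp}{\textsc{ESP-DAG}}
\newcommand{\nph}{\textsf{NP}-hard}
\newcommand{\apxh}{\textsf{APX}-hard}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Var}{Var}

\newcommand{\probdef}[3]{
\begin{center}
\begin{tabular}{|l p{0.8\textwidth}|}\hline
\multicolumn{2}{|l|}{\textsc{#1}} \\ \hline
\textbf{Input:} & #2 \\
\textbf{Goal:} & #3 \\ \hline
\end{tabular}
\end{center}}

\begin{document}

\title{On the Approximability of Partitioning DAG Tasks\\ among $k$ Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
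We consider the problem of placing the tasks of a directed acyclic graph (DAG) on $k$ heterogeneous machines so that the energy spent on execution and data transfer is minimum. Liu, Chen, and Yang proved that it is \nph{} and \apxh{} for every $k\geq 3$. We show that its best polynomial-time approximation ratio is $\Theta(k/\log k)$ unless $\mathsf{P}=\mathsf{NP}$, and that under the Unique Games Conjecture this ratio is $(1+o(1))\,k/(\eu\ln k)$ as $k\to\infty$. The hardness results hold for every sufficiently large fixed $k$, even if all transfer costs are $1$, all execution costs are $0$ or $1$, and every task is a source or a sink. The matching algorithm is deterministic for fixed $k$, and randomized when $k$ is part of the input. We also show that constant transfer costs leave the problem \nph{} for every $k\geq3$, which answers a question of Liu, Chen, and Yang.
\end{abstract}

\section{Introduction}

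When a computation is spread over heterogeneous machines, each task has machines on which it is cheap to run, but separating dependent tasks makes it necessary to move data. Liu, Chen, and Yang~\cite{LCY} modeled this trade-off by the \textsc{Energy-Saving Partition of DAG} problem (\esp). A distinctive feature of their model is that the output of a task is sent once to each other machine that needs it, however many tasks read it there.

Let $[k]=\{1,\dots,k\}$ be the set of machines, and let $G$ be a DAG whose vertex set $V$ consists of $n$ tasks. For $v\in V$, let $N^+[v]$ consist of $v$ and its outneighbors. Running $v$ on machine $i$ costs $p(v,i)$, and sending the output of $v$ to one other machine costs $q(v)$. Hence an assignment $f:V\to[k]$ consumes the energy
\begin{equation}\label{eq-cost}
\cost(f)=\sum_{v\in V}p(v,f(v))+\sum_{v\in V}q(v)\bigl(|f(N^+[v])|-1\bigr).
\end{equation}
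We work with the optimization version of the problem.

\probdef{ESP-DAG}{A DAG $G$ on $V$, and functions $p:V\times[k]\to\mathbb{Q}_{\geq0}$ and $q:V\to\mathbb{Q}_{\geq0}$.}{Find an assignment $f:V\to[k]$ minimizing $\cost(f)$.}

The main result of~\cite{LCY} is that \esp{} is \nph{} for every $k\geq3$, whereas two machines can be handled in polynomial time. The reduction also gives \textsf{APX}-hardness. It starts from \textsc{Multiway Cut}, which has a $2$-approximation, so it leaves open whether the difficulty grows with the number of machines. We determine the rate of this growth.

Call an instance \emph{simple} if $q$ is constantly $1$, the function $p$ takes values in $\{0,1\}$, and every vertex is a source or a sink. We write $\eu$ for the base of the natural logarithm.

\paragraph{Our Main Contributions}
There is a sequence $\varepsilon_k=O(\ln\ln k/\ln k)$ such that the following hold for every sufficiently large $k$.
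\begin{itemize}
\item With $k$ fixed, \esp{} is \nph{} to approximate within
$(1-\varepsilon_k)\frac{k}{2\eu\ln k}$, even on simple instances (Theorem~\ref{thm-hard}(a)).
\item Under the Unique Games Conjecture, the same is true for the factor
$(1-\varepsilon_k)\frac{k}{\eu\ln k}$ (Theorem~\ref{thm-hard}(b)).
\item On arbitrary instances, the ratio $(1+\varepsilon_k)\frac{k}{\eu\ln k}$ is achievable in polynomial time. It is achieved deterministically for fixed $k$, and in expectation when $k$ is part of the input (Theorem~\ref{thm-alg}).
\end{itemize}
A proof of the Unique Games Conjecture was released as a preprint in September 2026~\cite{UGT}. Granting that proof, the sharp constant $1/\eu$ needs no assumption beyond $\mathsf{P}\neq\mathsf{NP}$. We keep the conjecture as an explicit hypothesis, and the order of growth $k/\log k$ does not depend on it.

Two short arguments complement these asymptotic results. Simple instances are \apxh{} for every $k\geq3$ (Theorem~\ref{thm-three}), which settles the question in~\cite{LCY} about constant $q$. In addition, there is a $(k+1)/3$-approximation for every fixed $k\geq2$ (Theorem~\ref{thm-line}).

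\section{Related Works}

The second sum in~\eqref{eq-cost} is the \emph{connectivity metric} of the hypergraph whose hyperedges are the sets $N^+[v]$. This metric is a standard measure of communication volume~\cite{CA}. Papp, Anegg, and Yzelman~\cite{PAY} studied its approximability under balance constraints. In \esp{} there are no balance constraints, and it is the execution costs that force tasks apart.

When all hyperedges have size two, one obtains \textsc{Uniform Metric Labeling}, for which Kleinberg and Tardos~\cite{KT} gave a $2$-approximation. Their relaxation has integrality gap at least $2-2/k$, and Manokaran, Naor, Raghavendra, and Schwartz~\cite{MNRS} showed that such gaps imply hardness under the Unique Games Conjecture. For fixed $k$, the resulting factor $2-2/k$ is the strongest earlier lower bound for \esp{} that we know of. Ene, Vondr\'ak, and Wu~\cite{EVW} extended the connection between integrality gaps and hardness to minimization constraint satisfaction problems that include the not-equal predicate. Their general theorem does not determine the size of the gap. The linear program we use is a truncated form of the basic relaxation that they study.

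The closest earlier algorithm is the $O(\log n)$-approximation of Chekuri and Ene~\cite{CE} for labeling with a symmetric submodular cut function. It applies to \esp, and we use it when $n$ is small compared with $k$. Mizutani~\cite{Miz} gave a $k/2$-approximation for monotone submodular cost allocation. That result applies to $\cost(f)+\sum_v q(v)$, and so gives no multiplicative guarantee for $\cost(f)$.

Several of our techniques have earlier sources. Rounding with a random threshold and a random order of the labels is due to C\u{a}linescu, Karloff, and Rabani~\cite{CKR}. Our reduction uses the long-code framework and influence decoding of Khot, Kindler, Mossel, and O'Donnell~\cite{KKMO}, and it samples several edges at one vertex as Khot and Regev~\cite{KR} do. Lemma~\ref{lem-hit} is a variant of the ``It Ain't Over Till It's Over'' theorem~\cite{MOO}, which we derive from a bound of Mossel~\cite{Mos}. Bhangale and Khot~\cite{BK} earlier used the $2$-to-$2$ Games Theorem to remove the Unique Games Conjecture from other hardness results at a quantitative loss. The ingredients particular to this paper are the gadget of Lemma~\ref{lem-couple}, which hides a default machine among $\lceil\ln k\rceil$ random ones, and the rounding analysis that matches it.

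\section{Problems and Tools Behind Our Results}

Our main reduction starts from the following problem.

\probdef{$d$-to-$1$ Game}{A bipartite multigraph $(A,B,E)$, a rational probability distribution on $E$, alphabets $\Sigma_A$ and $\Sigma_B$, and for each $e\in E$ a map $\pi_e:\Sigma_B\to\Sigma_A$ under which every element has at most $d$ preimages.}{Choose labels $\sigma(u)\in\Sigma_A$ for $u\in A$ and $\sigma(v)\in\Sigma_B$ for $v\in B$ maximizing the probability that a random edge $e=(u,v)$ is \emph{satisfied}, i.e., $\pi_e(\sigma(v))=\sigma(u)$.}

The maximum probability is the \emph{value} of the game. Let $(\mathrm{H}_d)$ be the following statement: for every $\varepsilon>0$ there are fixed alphabets for which it is \nph{} to distinguish $d$-to-$1$ games of value at least $1-\varepsilon$ from those of value at most $\varepsilon$. The Unique Games Conjecture~\cite{Khot} gives $(\mathrm{H}_1)$. The next fact is the $2$-to-$1$ Games Theorem with imperfect completeness.

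\begin{fact}[\cite{DKKMS,KMS}]\label{fact-games}
The statement $(\mathrm{H}_2)$ holds.
\end{fact}

We also need some analysis on product spaces. The \emph{influence} $\Inf_a(g)$ of a coordinate $a$ on a function $g$ is the expected variance of $g$ when all other coordinates are fixed. The \emph{correlation} of a pair $(X,y)$ of random variables is the maximum of $\E[\varphi(X)\psi(y)]$ over functions $\varphi,\psi$ of mean $0$ and variance $1$. Let $\Phi$ be the standard normal distribution function. For standard normal variables $Z_1,Z_2$ that are jointly normal with covariance $\rho\in[0,1)$, put
\[
\Gamma_\rho(\alpha,\beta)=\Pr\bigl[Z_1\leq\Phi^{-1}(\alpha),\ Z_2\geq\Phi^{-1}(1-\beta)\bigr].
\]
This quantity is nondecreasing in $\alpha$ and $\beta$, and is positive when both are positive.

\begin{fact}[{\cite[Theorem~1.14 and Proposition~1.15]{Mos}}]\label{fact-mossel}
Let $\nu$ be a distribution on a finite set $\Omega_1\times\Omega_2$ with correlation at most $\rho<1$, and let $\delta>0$. There is $\tau>0$ with the following property. Let $I$ be any finite set, and let $(X_a,y_a)_{a\in I}$ be independent samples from $\nu$. If $\varphi:\Omega_1^I\to[0,1]$ and $\psi:\Omega_2^I\to[0,1]$ satisfy $\min\{\Inf_a(\varphi),\Inf_a(\psi)\}\leq\tau$ for all $a\in I$, then
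\[
\E[\varphi(X)\psi(y)]\geq\Gamma_\rho(\E\varphi,\E\psi)-\delta.
\]
\end{fact}

Let $R$ be a finite set with the uniform distribution, and let $\chi_0=1,\chi_1,\dots,\chi_{|R|-1}$ be an orthonormal basis of the real functions on $R$. Every $g:R^I\to\mathbb{R}$ has an expansion $g=\sum_\alpha\hat g(\alpha)\chi_\alpha$ in the product basis. Write $|\alpha|$ for the number of nonzero entries of $\alpha$. For $0<\eta<1$, the noise operator $T_{1-\eta}$ averages $g$ after resampling each coordinate independently with probability $\eta$. It multiplies $\hat g(\alpha)$ by $(1-\eta)^{|\alpha|}$. We define
\[
J^\eta_a(g)=\Inf_a(T_{1-\eta}g)=\sum_{\alpha:\,\alpha_a\neq0}(1-\eta)^{2|\alpha|}\hat g(\alpha)^2,
\]
which is a convex function of $g$. Since $jx^j\leq1/(1-x)$ for all integers $j\geq0$ and all $x\in[0,1)$, every $g$ with values in $[0,1]$ satisfies
\begin{equation}\label{eq-inf}
J^\eta_a(g)\leq1\qquad\text{and}\qquad\sum_{a\in I}J^\eta_a(g)\leq1/\eta.
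\end{equation}

Finally, our algorithm uses the following result.

\begin{fact}[\cite{CE}]\label{fact-ce}
Let $g_1,\dots,g_k$ be nonnegative monotone submodular functions, and let $h$ be a nonnegative symmetric submodular function, all defined on the subsets of an $n$-element set and vanishing on $\emptyset$. There is a randomized polynomial-time $O(\log n)$-approximation for minimizing $\sum_i(g_i(V_i)+h(V_i))$ over partitions $(V_1,\dots,V_k)$ into possibly empty parts.
\end{fact}

\section{Hardness of Approximating Energy-Saving Partitions}\label{sec-hard}

In this section and the next, $k$ is sufficiently large and $\ell=\lceil\ln k\rceil$. We begin with the lower bound.

\begin{theorem}\label{thm-hard}
There is a sequence $\varepsilon_k=O(\ln\ln k/\ln k)$ such that the following hold for simple instances of \esp{} with any sufficiently large fixed number $k$ of machines.
\begin{enumerate}
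\item[(a)] Approximating the optimum within $(1-\varepsilon_k)\,k/(2\eu\ln k)$ is \nph.
\item[(b)] Assuming the Unique Games Conjecture, approximating the optimum within $(1-\varepsilon_k)\,k/(\eu\ln k)$ is \nph.
\end{enumerate}
\end{theorem}

Let $r=\lceil(1-1/\eu)k\rceil+1<k$, let $\mathcal{R}$ be the family of all $r$-element subsets of $[k]$, and let $\Omega=[k]^\ell$. In the reduction, each sink must run on a machine from some set $R\in\mathcal R$. About $k/\eu$ machines are needed to meet all these sets. We arrange that a good labeling of the game lets a typical source send its output to only $O(\ell)$ machines, and that without such a labeling it must send it to about $k/\eu$ machines.

The first lemma shows that a uniform element of $R$ can be chosen from among $\ell$ random machines and one default machine $c$. In particular, the distribution of the chosen element does not reveal $c$.

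\begin{lemma}\label{lem-couple}
For every $R\in\mathcal{R}$ and $c\in R$, there is a distribution $\nu_{R,c}$ of pairs $(X,y)\in\Omega\times R$ such that both marginals are uniform, $y$ is always either $c$ or an entry of $X$, and the correlation is less than $1$.
\end{lemma}

\begin{proof}
Choose $X$ uniformly from $\Omega$. The probability that no entry of $X$ lies in $R\setminus\{c\}$ is
\[
p_0=\Bigl(1-\frac{r-1}{k}\Bigr)^{\ell}\leq\eu^{-\ell}\leq\frac1k<\frac1r.
\]
In that event, put $y=c$. Otherwise, put $y=c$ with probability $(1/r-p_0)/(1-p_0)\in(0,1)$, and with the remaining probability let $y$ be the first entry of $X$ in $R\setminus\{c\}$. Then $\Pr[y=c]=1/r$. The other elements of $R$ are equally likely by symmetry, so $y$ is uniform.

If the correlation were $1$, there would be functions of variance $1$ with $\varphi(X)=\psi(y)$ almost surely. Every pair $(X,c)$ has positive probability, so $\varphi$ would be constantly $\psi(c)$, a contradiction.
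\end{proof}

The second lemma says that, for a function without influential coordinates, conditioning on the random machines rarely makes the expectation negligible.

\begin{lemma}\label{lem-hit}
There are $\delta,\eta,\tau\in(0,1)$, depending only on $k$, with the following property. Let $c\in R\in\mathcal{R}$, let $I$ be a finite set, and let $(X_a,y_a)_{a\in I}$ be independent samples from $\nu_{R,c}$. If $g:R^I\to[0,1]$ satisfies $\E g\geq1/k$ and $J^\eta_a(g)\leq\tau$ for all $a\in I$, then
\[
\Pr_X\bigl[\E[g(y)\mid X]\geq\delta\bigr]\geq1-1/k.
\]
\end{lemma}

\begin{proof}
Let $\rho<1$ bound the correlations of the finitely many distributions $\nu_{R,c}$. Put $\delta=\Gamma_\rho(1/k,1/k)/3$ and $\eta=\delta(1-\rho)$. Choose $\tau\in(0,1)$ so that Fact~\ref{fact-mossel} holds with error $\delta$ for all these distributions.

Let $P$ be the one-coordinate operator $\psi\mapsto\E[\psi(y_a)\mid X_a]$. Choose the basis $\chi_0=1,\chi_1,\dots$ to consist of eigenvectors of $P^*P$. The functions $P\chi_j$ are then pairwise orthogonal, and $\|P\chi_j\|_2\leq\rho$ for $j\neq0$. Therefore the functions $\E[\chi_\alpha(y)\mid X]$ are pairwise orthogonal and have norm at most $\rho^{|\alpha|}$. As $\|g\|_2\leq1$, we get
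\begin{equation}\label{eq-smooth}
\bigl\|\E[(g-T_{1-\eta}g)(y)\mid X]\bigr\|_2
\leq\max_{j\geq0}\rho^j\bigl(1-(1-\eta)^j\bigr)
\leq\eta\max_{j\geq0}j\rho^j\leq\delta.
\end{equation}

Let $\varphi(X)$ be the indicator of the event $\E[g(y)\mid X]<\delta$, and suppose that $\E\varphi>1/k$. Fact~\ref{fact-mossel}, applied to $\varphi$ and $T_{1-\eta}g$, gives $\E[\varphi(X)\,T_{1-\eta}g(y)]\geq2\delta$. By~\eqref{eq-smooth}, it follows that $\E[\varphi(X)g(y)]\geq\delta$. The definition of $\varphi$ gives $\E[\varphi(X)g(y)]<\delta$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-hard}]
Let $d\in\{1,2\}$. We show that $(\mathrm{H}_d)$ implies hardness within $(1-\varepsilon_k)k/(d\,\eu\ln k)$. Part~(a) then follows from Fact~\ref{fact-games}, and part~(b) is the case $d=1$.

Take $\delta,\eta,\tau$ from Lemma~\ref{lem-hit}, and set
\[
s=\lceil\ln\ell\rceil,\qquad m=\lceil\ell/\delta\rceil,\qquad Q=\frac{2k2^k}{\eta\tau},\qquad
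\varepsilon=\min\Bigl\{\frac1{km},\frac{\tau}{2kQ}\Bigr\}.
\]
These numbers depend only on $k$. Consider a $d$-to-$1$ game over the alphabets that $(\mathrm{H}_d)$ provides for this $\varepsilon$. We discard edges of probability zero and isolated vertices, and write $v(e)$ for the endpoint of $e$ in $B$. Let $I=\Sigma_A\times[d]$. For each edge $e$, fix an injection $\iota_e:\Sigma_B\to I$ such that the first component of $\iota_e(b)$ is $\pi_e(b)$. This is possible because $\pi_e$ is at most $d$-to-$1$.

A \emph{job} is a triple $(v,R,z)$ with $v\in B$, $R\in\mathcal{R}$, and $z\in R^{\Sigma_B}$. A \emph{test} is an outcome $\omega=(u,e_1,\dots,e_m,C,X)$ of the following experiment.
\begin{enumerate}
\item Let $u$ be the endpoint in $A$ of a random edge. Draw $e_1,\dots,e_m$ independently from the edge distribution conditioned on being incident to $u$.
\item Independently, draw $C\in[k]^s$ and $X\in\Omega^I$ uniformly.
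\end{enumerate}
For $a\in I$, let $D_a$ be the set of machines that occur in $C$ or in $X_a$. The test $\omega$ \emph{contains} the job $(v,R,z)$ if, for some $j\in[m]$,
\[
v=v(e_j)\qquad\text{and}\qquad z_b\in D_{\iota_{e_j}(b)}\ \text{ for all }b\in\Sigma_B.
\]
Let $W$ be $k$ times the number of tests. We construct an instance of \esp{} as follows.
\begin{itemize}
\item For each job $(v,R,z)$, create $kW$ sinks. Each has execution cost $0$ on the machines in $R$ and $1$ on the others.
\item For each test $\omega$, create $\lceil W\Pr[\omega]\rceil$ sources with execution cost $0$ on every machine. Add an arc from each of them to every sink of every job contained in $\omega$.
\item Let $q$ be constantly $1$.
\end{itemize}
The instance is simple. Since $k$, $m$, and the alphabets are fixed, there are $O(|B|)$ jobs and $O(|E|^m)$ tests, and the construction takes polynomial time.

For a map $f$ from the jobs to $[k]$, let $\lambda_f(\omega)$ be the number of distinct values of $f$ on the jobs contained in $\omega$.

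\medskip\noindent\emph{(Completeness.)}
Suppose that a labeling $\sigma$ satisfies a random edge with probability at least $1-\varepsilon$. Put all sinks of the job $(v,R,z)$ on the machine $f(v,R,z)=z_{\sigma(v)}$. This machine lies in $R$, so no execution cost arises. Put each source on a machine used by one of its outneighbors, if it has any, and on machine $1$ otherwise.

If $\sigma$ satisfies $e_1,\dots,e_m$, then every job contained in $\omega$ is assigned to a machine in $\bigcup_{t\in[d]}D_{(\sigma(u),t)}$, a set of size at most $d\ell+s$. Each $e_j$ is distributed as a random edge, so
\[
\E\lambda_f(\omega)\leq d\ell+s+km\varepsilon\leq d\ell+s+1.
\]
The cost of the assignment is therefore at most
\begin{equation}\label{eq-yes}
\sum_\omega\bigl(W\Pr[\omega]+1\bigr)\lambda_f(\omega)\leq W(d\ell+s+2).
\end{equation}

\medskip\noindent\emph{(Soundness.)}
Suppose that the game has value at most $\varepsilon$, and consider an assignment of cost less than $kW$. For each job $(v,R,z)$, at least one of its sinks runs on a machine in $R$. Choose such a machine and call it $f(v,R,z)$. Every source of a test $\omega$ pays at least $\lambda_f(\omega)-1$. Hence the cost is at least $W(\E\lambda_f(\omega)-1)$.

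For $v\in B$, $u\in A$, and $i\in R\in\mathcal{R}$, define functions on $R^{\Sigma_B}$ and $R^I$, respectively, by
\[
g_{v,R,i}(z)=\mathbf{1}[f(v,R,z)=i],\qquad
g_{u,R,i}(y)=\E_{e\mid u}\bigl[g_{v(e),R,i}(y\circ\iota_e)\bigr].
\]
Here $e\mid u$ denotes a random edge conditioned on being incident to $u$. Call $u$ \emph{quiet} if $J^\eta_a(g_{u,R,i})\leq\tau$ for all $R$, $i$, and $a$.

\begin{claim}\label{claim-quiet}
The vertex $u$ of a random test is quiet with probability at least $1-1/k$.
\end{claim}

\begin{proof}
For $v\in B$, let $L_v$ be the set of all $b\in\Sigma_B$ with $J^\eta_b(g_{v,R,i})\geq\tau/2$ for some $R$ and $i$. By~\eqref{eq-inf}, $|L_v|\leq Q$. Label $v$ by a uniformly random element of $L_v$, or arbitrarily if $L_v$ is empty. If $u$ is not quiet, choose $R,i,a$ with $J^\eta_a(g_{u,R,i})>\tau$, and label $u$ by the first component of $a$. Label the quiet vertices arbitrarily.

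Fix a vertex $u$ that is not quiet, with its chosen $R,i,a$. The value of $J^\eta_a$ on the function $y\mapsto g_{v(e),R,i}(y\circ\iota_e)$ is $J^\eta_b(g_{v(e),R,i})$ if $a=\iota_e(b)$, and is $0$ if $a$ is outside the image of $\iota_e$. By convexity, its mean over $e\mid u$ exceeds $\tau$. It is at most $1$, so it is at least $\tau/2$ with probability at least $\tau/2$. For each such edge, $a=\iota_e(b)$ for some $b\in L_{v(e)}$, and the edge is satisfied with probability at least $1/Q$. Consequently,
\[
\Pr[u\text{ is not quiet}]\cdot\frac{\tau}{2Q}\leq\varepsilon.
\]
The claim follows from the choice of $\varepsilon$.
\end{proof}

Let $M_u$ be the set of machines $i$ such that $\E g_{u,R,i}\geq1/k$ for some $R\in\mathcal R$ containing $i$. Since $\sum_{i\in R}g_{u,R,i}=1$, the set $M_u$ meets every $r$-element subset of $[k]$. Thus
\begin{equation}\label{eq-many}
|M_u|\geq k-r+1\geq k/\eu-1.
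\end{equation}
The next claim shows that a test at a quiet vertex sees most of these machines.

\begin{claim}\label{claim-seen}
Let $u$ be quiet and let $i\in M_u$. Conditioned on $u$, a random test contains a job with $f$-value $i$ with probability at least $1-1/\ell-2/k$.
\end{claim}

\begin{proof}
Fix $R$ with $\E g_{u,R,i}\geq1/k$. The tuple $C$ has no entry in $R$ with probability at most $\eu^{-s}\leq1/\ell$. Condition on a value of $C$ that has an entry $c\in R$. For the analysis, extend $X$ to independent pairs $(X_a,y_a)_{a\in I}$ with distribution $\nu_{R,c}$. Then $y_a\in D_a$ for every $a$. By Lemma~\ref{lem-hit}, with probability at least $1-1/k$ the value of $X$ satisfies
\[
\Pr_{e\mid u,\ y\mid X}\bigl[f(v(e),R,y\circ\iota_e)=i\bigr]=\E[g_{u,R,i}(y)\mid X]\geq\delta.
\]
Fix such an $X$. With probability at least $\delta$ over $e\mid u$, there exists $y\in\prod_{a\in I}(D_a\cap R)$ with $f(v(e),R,y\circ\iota_e)=i$. If one of $e_1,\dots,e_m$ has this property, then the test contains the corresponding job. The probability that none of them has it is at most $(1-\delta)^m\leq1/k$.
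\end{proof}

By Claims~\ref{claim-quiet} and~\ref{claim-seen} and Inequality~\eqref{eq-many}, the assignment costs at least
\begin{equation}\label{eq-no}
W\left(\Bigl(\frac k\eu-1\Bigr)\Bigl(1-\frac1\ell-\frac3k\Bigr)-1\right).
\end{equation}
This bound also holds for assignments of cost at least $kW$. The quotient of~\eqref{eq-no} and~\eqref{eq-yes} is $(1-O(\ln\ln k/\ln k))\,k/(d\,\eu\ln k)$, which completes the proof.
\end{proof}

\section{A Matching Approximation Algorithm}

We now show that the factor in Theorem~\ref{thm-hard}(b) is asymptotically achievable on every instance.

\begin{theorem}\label{thm-alg}
There is a sequence $\varepsilon_k=O(\ln\ln k/\ln k)$ such that, for all sufficiently large $k$, \esp{} has a randomized algorithm with expected approximation ratio at most $(1+\varepsilon_k)\,k/(\eu\ln k)$. The algorithm runs in expected polynomial time even when $k$ is part of the input. For fixed $k$, the same ratio is achieved in deterministic polynomial time.
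\end{theorem}

We first describe the relaxation. Let $K=\lceil k/\ell^2\rceil$, and let $\mathcal{S}$ consist of $[k]$ and all nonempty sets of at most $K$ machines. Put $c(S)=|S|-1$ if $|S|\leq K$, and put $c([k])=K$. Consider the following linear program in nonnegative variables $x_{v,i}$, $\mu_a(S)$, and $y_{a,v,S,i}$, where $i\in S$ in the last family:
\begin{align*}
\text{minimize}\quad&\sum_{v\in V}\sum_{i\in[k]}p(v,i)\,x_{v,i}+\sum_{a\in V}q(a)\sum_{S\in\mathcal S}c(S)\,\mu_a(S)\\
\text{subject to}\quad&\sum_{S\in\mathcal S}\mu_a(S)=1\qquad(a\in V),\\
&\sum_{i\in S}y_{a,v,S,i}=\mu_a(S)\qquad(a\in V,\ v\in N^+[a],\ S\in\mathcal S),\\
&\sum_{S\in\mathcal S:\,i\in S}y_{a,v,S,i}=x_{v,i}\qquad(a\in V,\ v\in N^+[a],\ i\in[k]).
\end{align*}
An assignment $f$ gives a solution of value at most $\cost(f)$: concentrate $\mu_a$ on $f(N^+[a])$ if this set has at most $K$ elements, and on $[k]$ otherwise. In every feasible solution, $\sum_ix_{v,i}=1$ for all $v$. Moreover, for $v\in N^+[a]$, $i\in[k]$, and $U\subseteq[k]$,
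\begin{equation}\label{eq-lp}
\mu_a(\{i\})\leq x_{v,i}\leq\sum_{S\ni i}\mu_a(S)
\qquad\text{and}\qquad
\sum_{j\in U}x_{v,j}\geq\sum_{S\subseteq U}\mu_a(S).
\end{equation}

Next we describe the rounding. Put
\[
w=\ell^4/k,\qquad h=w+kw^2,\qquad \Lambda=\ln\frac1{4h}=\ln k-O(\ln\ln k).
\]
As $k$ is large, $h<1/4$. We use the following observation twice.
\begin{quote}
$(\ast)$ A vector in $[0,w]^k$ whose entries sum to at least $1/2$ has at least $1/(4w)$ entries of size at least $w^2$.
\end{quote}
Indeed, the smaller entries contribute at most $kw^2\leq1/4$ to the sum.

Call a task $v$ \emph{light} if $x_{v,i}\leq w$ for all $i$. We round a feasible solution in three steps.
\begin{enumerate}
\item Choose $\theta\in(0,w]$, $\theta'\in(0,w^2]$, and $\xi_1,\dots,\xi_k\in[0,1]$ independently and uniformly.
\item For each light task $v$, let $f'(v)$ be the machine with the smallest $\xi_i$ among those with $x_{v,i}\geq\theta'$. Such machines exist by $(\ast)$.
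\item For each task $v$, let $f(v)$ be the smallest index $i$ with $x_{v,i}\geq\theta$. If there is none, then $v$ is light, and we put $f(v)=f'(v)$.
\end{enumerate}

\begin{lemma}\label{lem-exec}
For every task $v$ and machine $i$, we have $\Pr[f(v)=i]\leq(5k/\ell^4)\,x_{v,i}$.
\end{lemma}

\begin{proof}
The event $x_{v,i}\geq\theta$ has probability at most $x_{v,i}/w$. If $v$ is light, the event $f'(v)=i$ requires $x_{v,i}\geq\theta'$, which has probability at most $x_{v,i}/w^2$. Given such a $\theta'$, machine $i$ must also come first among at least $1/(4w)$ candidates, by $(\ast)$. The total probability is at most $x_{v,i}/w+4x_{v,i}/w$.
\end{proof}

The transfer costs determine the approximation ratio.

\begin{lemma}\label{lem-transfer}
Let $a\in V$ and $\gamma=\sum_Sc(S)\mu_a(S)$. Then
\[
\E\bigl[|f(N^+[a])|-1\bigr]\leq\left(\frac{k}{\eu\Lambda}+O\Bigl(\frac{k}{\ell^2}\Bigr)\right)\gamma,
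\]
where the implied constant is absolute.
\end{lemma}

\begin{proof}
Write $H=N^+[a]$ and $\mu=\mu_a$, and let $L$ be the set of light tasks in $H$. Put $m_i=\min_{v\in H}x_{v,i}$ and $M_i=\max_{v\in H}x_{v,i}$. Every $S\in\mathcal S$ with $|S|\geq2$ satisfies $|S|\leq\ell^2c(S)$. So~\eqref{eq-lp} gives
\begin{equation}\label{eq-width}
\sum_{i\in[k]}(M_i-m_i)\leq\sum_{S:\,|S|\geq2}|S|\,\mu(S)\leq\ell^2\gamma.
\end{equation}

Let $Z$ be the number of machines $i$ with $m_i<\theta\leq M_i$. By~\eqref{eq-width}, $\E Z\leq\ell^2\gamma/w=k\gamma/\ell^2$. If some machine satisfies $\theta\leq m_i$, then no task of $H$ falls back on $f'$, and among the machines with $\theta\leq m_i$ only the smallest can be used. In that case $|f(H)|\leq Z+1$. Otherwise $|f(H)|\leq Z+|f'(L)|$. In both cases,
\[
|f(H)|-1\leq Z+\max\{|f'(L)|-1,\,0\}.
\]
We may therefore assume that $L\neq\emptyset$, and it remains to bound $\E|f'(L)|-1$. If $\gamma\geq K/2$, then $|f'(L)|\leq k\leq2\ell^2\gamma$, which suffices. The following two claims cover the other values of $\gamma$.

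\begin{claim}\label{claim-small}
If $\gamma\leq1/2$, then $\E|f'(L)|-1\leq4k\gamma/\ell^2$.
\end{claim}

\begin{proof}
Every set in $\mathcal S$ other than a singleton has $c(S)\geq1$. Hence $\sum_im_i\geq\sum_i\mu(\{i\})\geq1/2$. Also $m_i\leq w$ for all $i$, because $L\neq\emptyset$. By $(\ast)$, the set $Y=\{i:m_i\geq\theta'\}$ always has at least $1/(4w)$ elements.

Every machine in $Y$ is a candidate for every task in $L$. Thus only the member of $Y$ with the smallest $\xi_i$ can lie in $f'(L)$. A machine $i\notin Y$ can lie in $f'(L)$ only if $m_i<\theta'\leq M_i$ and $\xi_i<\xi_j$ for all $j\in Y$. This has probability at most $4w\,(M_i-m_i)/w^2$. Summing over $i$ and applying~\eqref{eq-width} proves the claim.
\end{proof}

\begin{claim}\label{claim-large}
If $1/2<\gamma<K/2$, then $\E|f'(L)|\leq k\,\eu^{-\Lambda/(\gamma+1)}+1/(2w)$.
\end{claim}

\begin{proof}
For $U\subseteq[k]$, define
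\[
F(U)=\min_{v\in L}\sum_{j\in U}x_{v,j}
\qquad\text{and}\qquad
\Delta_i(U)=F(U\cup\{i\})-F(U\setminus\{i\}).
\]
All tasks in $L$ are light, so $0\leq\Delta_i(U)\leq w$. Let $U_\beta$ contain each machine independently with probability $\beta$, and let $\phi(\beta)=\E F(U_\beta)$.

We first bound the mean $\phi$. We have $\mu([k])\leq\gamma/K<1/2$. Since $c([k])>\gamma$, the mean of $|S|-1$ under $\mu$, conditioned on $S\neq[k]$, is at most $\gamma$. By~\eqref{eq-lp} and Jensen's inequality,
\begin{equation}\label{eq-mean}
\phi(\beta)\geq\sum_{S}\mu(S)\beta^{|S|}\geq\tfrac12\,\beta^{\gamma+1}.
\end{equation}

We next bound the variance. Differentiating the polynomial $\phi$ gives $\phi'(\beta)=\sum_i\E\Delta_i(U_\beta)$. By the Efron--Stein inequality~\cite{BLM}, the variance of a function of independent variables is at most the sum of its influences. Therefore
\begin{equation}\label{eq-var}
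\Var F(U_\beta)\leq\beta(1-\beta)\sum_i\E\bigl[\Delta_i(U_\beta)^2\bigr]\leq\frac w4\,\phi'(\beta).
\end{equation}

Put $\beta_0=\eu^{-\Lambda/(\gamma+1)}<1$. For $\beta\geq\beta_0$, Inequality~\eqref{eq-mean} gives $\phi(\beta)\geq2h$. Chebyshev's inequality and~\eqref{eq-var} then give $\Pr[F(U_\beta)\leq h]\leq w\,\phi'(\beta)/\phi(\beta)^2$. Integrating, we obtain
\begin{equation}\label{eq-integral}
\int_0^1\Pr[F(U_\beta)\leq h]\,d\beta
\leq\beta_0+\frac{w}{\phi(\beta_0)}
\leq\beta_0+\frac{w}{2h}
\leq\beta_0+\frac1{2kw}.
\end{equation}

Now suppose that $f'(v)=i$ for some $v\in L$. Every machine $j$ with $\xi_j<\xi_i$ has $x_{v,j}<\theta'\leq w^2$, and so $F(\{j:\xi_j<\xi_i\})\leq kw^2$. Conditioned on $\xi_i=\beta$, the set $\{j:\xi_j<\xi_i\}$ is distributed as $U_\beta\setminus\{i\}$. Since $F(U_\beta)\leq F(U_\beta\setminus\{i\})+w$, the probability that $i\in f'(L)$ is at most the integral in~\eqref{eq-integral}. Summing over the $k$ machines proves the claim.
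\end{proof}

It remains to compare the bound of Claim~\ref{claim-large} with $\gamma$. For $\gamma>1/2$, we have
\[
\frac1\gamma=\frac1{\gamma+1}+\frac1{\gamma(\gamma+1)}\leq\frac1{\gamma+1}+\frac3{(\gamma+1)^2}.
\]
Put $t=\Lambda/(\gamma+1)$. Using $t\eu^{-t}\leq1/\eu$ and $t^2\eu^{-t}\leq4/\eu^2<2/3$, we get
\[
\frac{\E|f'(L)|}{\gamma}
\leq\frac{k\,t\eu^{-t}}{\Lambda}+\frac{3k\,t^2\eu^{-t}}{\Lambda^2}+\frac1w
\leq\frac{k}{\eu\Lambda}+\frac{2k}{\Lambda^2}+\frac k{\ell^4}.
\]
The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-alg}]
By Lemmas~\ref{lem-exec} and~\ref{lem-transfer}, rounding an optimal solution of the linear program gives the expected ratio
\[
\frac{k}{\eu\Lambda}+O\Bigl(\frac k{\ell^2}\Bigr)=\left(1+O\Bigl(\frac{\ln\ln k}{\ln k}\Bigr)\right)\frac{k}{\eu\ln k}.
\]
The rounded assignment depends only on the order of the $\xi_i$ and on the positions of $\theta$ and $\theta'$ among the numbers $x_{v,i}$. These data can be sampled in expected polynomial time, and they have at most $k!\,(nk+1)^2$ possible values. For fixed $k$, the linear program has polynomial size, and we can try all these values. This proves the deterministic statement.

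Now let $k$ be part of the input. We have $|\mathcal S|\leq1+(\eu k/K)^K=2^{O(k\ln\ell/\ell^2)}$. If $\ln n\geq k/\ell^{3/2}$, this is polynomial in $n$, and we use the algorithm above.

If $\ln n<k/\ell^{3/2}$, we apply Fact~\ref{fact-ce}. Take $g_i(U)=\sum_{v\in U}p(v,i)$. As the symmetric function, take the hypergraph cut function that maps $U\subseteq V$ to the sum of $q(a)$ over all $a$ for which $N^+[a]$ meets both $U$ and $V\setminus U$. A set $N^+[a]$ that meets $\lambda$ parts contributes $0$ if $\lambda=1$, and $q(a)\lambda$ if $\lambda\geq2$. So the objective in Fact~\ref{fact-ce} lies between $\cost(f)$ and $2\cost(f)$. The resulting ratio is $O(\log n)=O(k/\ell^{3/2})$, which is below $k/(\eu\ln k)$ for large $k$.
\end{proof}

\section{Energy-Saving Partition with Few Machines}

The preceding theorems require $k$ to be large. This section gives two elementary results that also apply to small $k$. The first answers the question of~\cite{LCY} on constant transfer costs, including the case of three machines singled out there.

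\begin{theorem}\label{thm-three}
For every $k\geq3$, \esp{} is \nph{} and \apxh{} on simple instances in which every task has at most two outneighbors.
\end{theorem}

\begin{proof}
In unweighted \textsc{Multiway Cut}, we are given a graph with edge set $E$ and terminals $t_1,\dots,t_k$, and we seek a partition of the vertices into $k$ parts that separates the terminals and cuts the fewest edges. This problem is \nph{} and \apxh{} for every $k\geq3$~\cite{DJPSY}.

Create a sink for each vertex. For each edge, create a source with arcs to its two endpoints. All these tasks have execution cost $0$ on every machine. For each $i\in[k]$, add $|E|+1$ further sources, each with a single arc to $t_i$, and each with execution cost $0$ on machine $i$ and $1$ elsewhere. Let $q$ be constantly $1$.

If $t_i$ is not on machine $i$, each of its additional sources pays at least $1$, and the total cost exceeds $|E|$. If every $t_i$ is on machine $i$, the placement of the sinks defines a multiway cut, and the best placement of the sources costs exactly the number of cut edges. Hence the two optima are equal. Moreover, every assignment yields a multiway cut of size at most its cost, since any multiway cut will do when the cost exceeds $|E|$.
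\end{proof}

The second result extends the polynomial-time solvability for two machines. Its proof adapts the exact rounding for labels on a line used by Chekuri, Khanna, Naor, and Zosin~\cite{CKNZ}.

\begin{theorem}\label{thm-line}
For every fixed $k\geq2$, \esp{} has a deterministic polynomial-time $(k+1)/3$-approximation.
\end{theorem}

\begin{proof}
Given an order of the machines, the \emph{span} of a nonempty set $S\subseteq[k]$ is the difference between its last and first positions. The span is at least $|S|-1$. Under a uniformly random order, its expectation is
\[
\frac{(k+1)(|S|-1)}{|S|+1}\leq\frac{k+1}{3}\,(|S|-1).
\]
It therefore suffices to minimize, for each of the $k!$ orders, the objective obtained from~\eqref{eq-cost} by replacing $|f(N^+[v])|-1$ with the span of $f(N^+[v])$, and to return the best assignment found.

Fix an order and number the machines accordingly. For probability vectors $(x_{v,i})_{i\in[k]}$, put $X_{v,j}=\sum_{i\leq j}x_{v,i}$. By linear programming, minimize
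\[
\sum_{v,i}p(v,i)\,x_{v,i}+\sum_{a\in V}q(a)\sum_{j=1}^{k-1}\Bigl(\max_{v\in N^+[a]}X_{v,j}-\min_{v\in N^+[a]}X_{v,j}\Bigr).
\]
On integral vectors, this is the modified objective. Choose $\theta\in(0,1]$ uniformly and put $f(v)=\min\{j:X_{v,j}\geq\theta\}$. Then $\Pr[f(v)=i]=x_{v,i}$. The span of $f(N^+[a])$ is the number of indices $j<k$ with $\min_{v\in N^+[a]}X_{v,j}<\theta\leq\max_{v\in N^+[a]}X_{v,j}$. So the expected modified objective equals the value of the linear program. Trying the at most $nk$ essentially different thresholds gives an exact minimizer.
\end{proof}

For $k=3$, the ratio is $4/3$. Under the Unique Games Conjecture, every smaller constant is \nph{} to achieve, by the bound $2-2/k$ for \textsc{Uniform Metric Labeling}~\cite{KT,MNRS}. Indeed, that problem becomes a special case of \esp{} when each edge is replaced by a source with two outneighbors, zero execution costs, and transfer cost equal to the weight of the edge.

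\section{Conclusion}

We have strengthened the \textsf{NP}-hardness of \esp{} to an approximation threshold of $\Theta(k/\log k)$, assuming $\mathsf P\neq\mathsf{NP}$. Under the Unique Games Conjecture, the threshold is $(1+o(1))\,k/(\eu\ln k)$. Two layers of tasks, unit transfer costs, and binary execution costs already exhibit this behavior. Our bounds are asymptotic, and we have not optimized the value of $k$ from which they apply. The exact threshold for each $k\geq4$ remains open, as does the second-order term for large $k$.

\end{document}
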